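# An Elementary Proof that Limits of Fictitious Play Are Pure Equilibria in Games with Finite Actions and Continuous Types

Claude

*Autonomous unpublished manuscript*

**Abstract**

Rabinovich, Naroditskiy, Gerding and Jennings studied fictitious play in symmetric Bayesian games with independent private values, finitely many actions and continuously distributed types. They showed that, if the beliefs converge, their limit is the action distribution of a pure-strategy equilibrium. We give a short proof of this theorem that uses only bounded convergence, the Bolzano–Weierstrass theorem and the intermediate value theorem. The proof records the history of play in a finite table and reads the equilibrium off a limit of these tables. It allows arbitrary tie-breaking and any step sizes in $[0,1]$ with divergent sum. For utilities linear in type, we deduce that the threshold strategy built from convergent beliefs is an $\epsilon$-equilibrium, where $\epsilon$ is at most a constant times the distance of the beliefs from their limit.

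*Keywords:* Fictitious Play, Bayes-Nash Equilibrium, Continuous Types, Purification

## 1. Introduction

We consider what fictitious play (FP) computes when it converges in a game with finite actions and continuous types (a G-FACT). In such games, the FP algorithm of Rabinovich et al. [1] stores only a distribution over actions, called the beliefs. Their main theorem [1, Theorem 1] states that a limit $h^*$ of the beliefs is induced by a pure strategy that is a best response to $h^*$, and hence an equilibrium. The difficulty lies in ties. A set of types of positive probability may be indifferent between several actions, and these types must be shared out in proportions that reproduce $h^*$ exactly.

Our observation is that FP has already worked out these proportions. In more detail, we group the types by their set of optimal actions against $h^*$, which gives finitely many groups. We then tabulate how often each group has played each action. A limit of these tables says how much of each group should play each action, and it remains only to cut the groups into pieces of those sizes.

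Our contributions are as follows.

- We prove the main theorem of [1] from first principles, for its full class of games and for all step sizes in $[0,1]$ with divergent sum.
- For utilities linear in type, we derive Theorems 2 and 3 of [1] from one explicit bound. For non-uniform types, this requires reading the thresholds of [1] as quantiles.

As in [1], convergence of the beliefs is a hypothesis throughout.

Section 2 compares the argument with earlier work, and Section 3 states the model. Section 4 contains the whole proof of the main theorem. Section 5 treats linear utilities, and Section 6 concludes. Extensions appear in Appendix A.

## 2. Related Work

The proof in [1] integrates the best-response correspondence over types. It quotes from Hildenbrand [2] that the resulting correspondence is convex-valued, compact-valued and upper hemicontinuous, a result whose convexity part rests on Lyapunov's theorem. It then supposes that $h^*$ lies outside its own image, separates the two by neighbourhoods, and obtains a contradiction by estimating the drift of the beliefs. We use none of these steps. We know of no other published proof of the theorem, but two further routes can be assembled from standard results.

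The first takes a weak limit of joint distributions of types and actions, in the framework of Mas-Colell [3] and Milgrom and Weber [4]. One shows that the limit is carried by best responses and then purifies it [5, 6]. Limits of measures are used to analyse FP in nonatomic games in [7, 8]. Our table is a finite substitute for this joint distribution, so we need neither weak compactness nor a purification theorem.

The second route characterises the distributions of best responses by marriage-type inequalities, as in Artstein [9] and Fu et al. [10]. It leaves the construction of the strategy to a measurable marriage theorem [11], which produces an allocation from the inequalities. In our proof, the history of play supplies the allocation.

The individual ingredients of our argument are not new. For finite games, the textbook argument that a limit of FP is an equilibrium observes that a suboptimal action is eventually abandoned [12, Chapter 2]. We apply it to each type. Grouping points by the value of a finite-valued correspondence is familiar from measurable marriage problems and from the work of Galichon and Henry [13]. Cutting an atomless set into pieces of given sizes is the simplest case of purification [5]. What we add is their combination into a direct proof.

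## 3. Games with Finite Actions and Continuous Types

We use the model of [1]. There are $n$ players with a common finite action set $A$. Their types are drawn independently from a probability measure $\mu$ on $\Theta=[0,1]$. We assume that $\mu$ has no atoms, which holds in particular when it has a density, and we write $F$ for its distribution function. A player of type $\theta$ who plays $a$ against the actions $y\in A^{n-1}$ receives $u(\theta,a,y)$, where $u$ is continuous in $\theta$.

A pure strategy is a Borel map $s:\Theta\to A$. It induces the action distribution $h_s(a)=\mu(s^{-1}(a))$. When the opponents draw their actions independently from $h\in\Delta(A)$, the expected utilities of an action and of a strategy are

$$
\widehat u(\theta,a,h)=\sum_{y\in A^{n-1}}u(\theta,a,y)\prod_{j=1}^{n-1}h(y_j),
\qquad
\widetilde u(s,h)=\int \widehat u(\theta,s(\theta),h)\,d\mu(\theta).
$$

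In particular, $\widehat u$ is continuous in $\theta$ and in $h$. We call $s$ a *best response* to $h$ if $s(\theta)\in\arg\max_{a\in A}\widehat u(\theta,a,h)$ for every $\theta$.

**Definition 1.** *A strategy $s$ is a symmetric pure-strategy $\epsilon$-equilibrium if $\widetilde u(s',h_s)\le\widetilde u(s,h_s)+\epsilon$ for every strategy $s'$. It is an equilibrium if this holds with $\epsilon=0$.*

A strategy $s$ that is a best response to $h_s$ is therefore an equilibrium.

## 4. Limits of Fictitious Play

FP starts from arbitrary beliefs $h^0\in\Delta(A)$. At iteration $t$ it chooses any best response $s^t$ to $h^t$ and sets

$$
h^{t+1}=\kappa(t)\,h^t+(1-\kappa(t))\,h_{s^t}. \tag{1}
$$

The proof in [1] treats the standard rule $\kappa(t)=t/(t+1)$. We allow any $\kappa(t)\in[0,1]$ whose step sizes satisfy $\sum_t(1-\kappa(t))=\infty$. Since $\kappa\le e^{-(1-\kappa)}$, this gives

$$
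\prod_{t\ge T}\kappa(t)=0\qquad\text{for every }T. \tag{2}
$$

**Theorem 1.** *If the FP beliefs $h^t$ converge to $h^*$, then some pure strategy $s^*$ is a best response to $h^*$ and satisfies $h_{s^*}=h^*$. In particular, $s^*$ is an equilibrium.*

*Proof.* For each nonempty $B\subseteq A$, let $\Theta_B$ be the set of types whose set of optimal actions against $h^*$ is exactly $B$. These finitely many Borel sets partition $\Theta$.

*Step 1: follow each type.* Let $p^t(\theta,a)$ be the frequency with which type $\theta$ has played $a$, averaged as in (1):

$$
p^0(\theta,a)=h^0(a),\qquad
p^{t+1}(\theta,a)=\kappa(t)\,p^t(\theta,a)+(1-\kappa(t))\,\mathbf 1[s^t(\theta)=a].
$$

By induction, $p^t(\theta,\cdot)$ is a probability vector and $\int p^t(\theta,a)\,d\mu=h^t(a)$.

Let $\theta\in\Theta_B$ and $a\notin B$. Type $\theta$ strictly prefers some other action to $a$ against $h^*$, and so, by continuity, against $h^t$ for all large $t$. From then on it never plays $a$, and each iteration multiplies $p^t(\theta,a)$ by $\kappa(t)$. By (2), $p^t(\theta,a)\to0$.

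*Step 2: tabulate.* The finite tables

$$
x^t(B,a)=\int_{\Theta_B}p^t(\theta,a)\,d\mu
$$

have entries in $[0,1]$, row sums $\mu(\Theta_B)$ and column sums $h^t(a)$. Let $x$ be the limit of a convergent subsequence. By Step 1 and bounded convergence, $x(B,a)=0$ whenever $a\notin B$. Hence

$$
\sum_{a\in B}x(B,a)=\mu(\Theta_B),\qquad \sum_{B\ni a}x(B,a)=h^*(a). \tag{3}
$$

*Step 3: cut.* Since $\mu$ has no atoms, $c\mapsto\mu(\Theta_B\cap[0,c])$ increases continuously from $0$ to $\mu(\Theta_B)$. By the intermediate value theorem and the first identity in (3), we can cut $\Theta_B$ from left to right into pieces of probability $x(B,a)$, one for each $a\in B$. Let $s^*$ play $a$ on the piece labelled $a$. Then every type plays an optimal action against $h^*$, and the second identity in (3) says that $h_{s^*}=h^*$. $\square$

Corollary 1 of [1] follows at once.

**Corollary 1.** *If $h^t\to h^*$ and the best response to $h^*$ is unique, then that best response is an equilibrium.*

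## 5. Converting Beliefs to Strategies under Linear Utilities

In this section we assume that $\widehat u(\theta,a,h)=\sigma(a,h)\,\theta+\iota(a,h)$. Given $h$, list the actions of positive probability as $a_1,\dots,a_k$ so that their slopes $\sigma_j=\sigma(a_j,h)$ are non-decreasing, breaking ties arbitrarily. Choose thresholds $0=c_0\le c_1\le\dots\le c_k=1$ with

$$
F(c_j)=h(a_1)+\dots+h(a_j).
$$

The *threshold strategy* $r_h$ plays $a_j$ on $(c_{j-1},c_j]$, and plays $a_1$ at $0$. It induces $h$.

For uniform types, $r_h$ is the output of `BeliefsToStrategy` in [1, Figure 5]. That procedure, as printed, sets $c_j$ itself equal to the partial sum. For other type distributions the quantile is needed. For example, if two actions have utilities $0$ and $\theta-\frac12$, and $F(\theta)=\theta^2$, then $h^*=(\frac14,\frac34)$, whereas the equilibrium threshold is $\frac12$.

We first show that $r_h$ is the best way of inducing $h$. This is a case of the classical rearrangement inequality [14, Chapter X], and we include the proof.

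**Lemma 1.** *Under linear utilities, $h_s=h$ implies $\widetilde u(s,h)\le\widetilde u(r_h,h)$.*

*Proof.* Let $E_j$ be the set of types at which $s$ plays one of $a_{j+1},\dots,a_k$. Then

$$
\widetilde u(s,h)=\sum_a h(a)\,\iota(a,h)+\sigma_1\int\theta\,d\mu+\sum_{j<k}(\sigma_{j+1}-\sigma_j)\int_{E_j}\theta\,d\mu .
$$

The same formula holds for $r_h$ with $I_j=(c_j,1]$ in place of $E_j$. Since $\mu(I_j)=\mu(E_j)$,

$$
\int_{I_j}\theta\,d\mu-\int_{E_j}\theta\,d\mu=\int(\theta-c_j)(\mathbf 1_{I_j}-\mathbf 1_{E_j})\,d\mu .
$$

The last integrand is non-negative, and so are the coefficients $\sigma_{j+1}-\sigma_j$. $\square$

Write $R=\max u-\min u$, and let $d(h,h')=\frac12\sum_a|h(a)-h'(a)|$ be the total variation distance.

**Theorem 2.** *Suppose that utilities are linear in type and that the FP beliefs converge to $h^*$. Then, for every $h\in\Delta(A)$, the strategy $r_h$ is an $\epsilon$-equilibrium with*

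$$
\epsilon=(2n-1)\,R\,d(h,h^*).
$$

*Proof.* Put $\delta=d(h,h^*)$, and take $s^*$ from Theorem 1. For each action $a$ with $h^*(a)>h(a)$, cut a set of probability $h^*(a)-h(a)$ out of the types that play $a$ under $s^*$. These sets have total probability $\delta$. Cut their union again and reassign it to the actions with $h(a)>h^*(a)$, giving each the probability it lacks. The resulting strategy $s$ induces $h$ and differs from $s^*$ with probability $\delta$. By Lemma 1,

$$
\widetilde u(r_h,h)\ge\widetilde u(s,h)\ge\widetilde u(s^*,h)-R\delta .
$$

Changing one opponent's action distribution from $h^*$ to $h$ changes any expected utility by at most $R\delta$. There are $n-1$ opponents, and $s^*$ is a best response to $h^*$. So, for every strategy $s'$,

$$
\widetilde u(s',h)\le\widetilde u(s^*,h^*)+(n-1)R\delta\le\widetilde u(s^*,h)+2(n-1)R\delta .
$$

Combining the two displays proves the claim, because $r_h$ induces $h$. $\square$

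Taking $h=h^*$ and $h=h^t$ gives, respectively, Theorems 2 and 3 of [1], with the thresholds defined as above.

**Corollary 2.** *Under the hypotheses of Theorem 2, $r_{h^*}$ is an equilibrium, and*

$$
0\le\widetilde u(s^t,h^t)-\widetilde u(r_{h^t},h^t)\le(2n-1)\,R\,d(h^t,h^*)\to0 .
$$

## 6. Conclusions

Once types are grouped by their optimal actions against the limit beliefs, constructing an equilibrium becomes a finite allocation problem, and convergent FP solves that problem as it runs. This gives an elementary proof of the main theorem of [1]. For linear utilities, it also leads to an explicit error bound for the threshold strategy. Our arguments do not address when the beliefs converge, or how quickly.

## Appendix A. Extensions

### Appendix A.1. Asymmetric Games

Suppose that each player $i$ has its own finite action set, utility and atomless type distribution, and that beliefs $h_i^t$ about each player are updated by (1). The updates may be simultaneous or sequential, as in [1, Appendix A.1]. If $h_i^t\to h_i^*$ for every $i$, then under either scheme the beliefs to which player $i$ responds converge to $h^*_{-i}$. This is all that Step 1 requires. Applying the proof of Theorem 1 to each player gives a pure best response to $h^*_{-i}$ that induces $h_i^*$, and these strategies form an equilibrium.

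### Appendix A.2. Multi-dimensional Types

The proof of Theorem 1 uses continuity in $\theta$ only to ensure that the sets $\Theta_B$ are Borel, so bounded Borel utilities suffice. It uses the order on $\Theta$ only to cut these sets. For types in $\mathbb R^d$ with a density, the first coordinate has no atoms, and Step 3 can cut along that coordinate, with cut points in $[-\infty,\infty]$. Theorem 1 therefore holds in this setting as well.

### Appendix A.3. Summable Step Sizes

The condition on the step sizes cannot simply be dropped. If every $\kappa(t)$ is positive and $\sum_t(1-\kappa(t))<\infty$, then the increments in (1) are summable, so the beliefs converge in every game. Their limit satisfies $h^*(a)\ge h^0(a)\prod_t\kappa(t)$, and this product is positive. A strictly dominated action with $h^0(a)>0$ thus keeps positive probability in the limit, which no equilibrium allows.
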